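# A Short Convergence Proof for the Polak–Mayne Algorithm for Problems with Functional Inequality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Polak and Mayne (1974): every accumulation point of their conceptual algorithm, with the tolerance $\varepsilon$ reset at each iteration, satisfies their first order optimality condition. The hypotheses are a subset of theirs: continuously differentiable data, a compact parameter interval, finite active sets, and $\varepsilon$-active sets that are finite unions of intervals. The proof examines only the last rejected step length and the last rejected tolerance. An example shows that the reset cannot be omitted. We also prove their accumulation point theorem for the implementable algorithm, where feasibility of the limit uses their linear independence assumption.

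## 1. Introduction

Consider the problem

$$\min\{f^0(z)\mid \max_{\omega\in\Omega}\phi^j(z,\omega)\le 0,\ j=1,\dots,m;\ \ g^j(z)\le 0,\ j=1,\dots,p\},$$

where $z\in R^n$ and $\Omega$ is a compact interval. Such constraints arise when a design has to meet a specification over a band of frequencies. Building on Zoutendijk [2] and Demyanov [3], Polak and Mayne [1] proposed a feasible directions method which may start at an infeasible point and which represents each interval of $\varepsilon$-active frequencies by its midpoint. Their main result, Theorem 2 of [1], is that its accumulation points satisfy a necessary condition of optimality. They derive it from a general theorem on algorithm models and an appendix of eight facts and three propositions.

Later work changed the algorithm. Polak, Trahan and Mayne [4] developed combined phase I–phase II methods for finitely many constraints. Gonzaga, Polak and Trahan [5] replaced the midpoints by local maximizers. Polak and He [6] obtained a simpler analysis for a method with a single step length rule. These results do not cover the midpoint method, for which we know of no proof other than that of its authors.

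We leave the algorithm unchanged and prove the theorem from two elementary propositions. The main saving is in the treatment of the midpoints. In [1], the measure of the $\varepsilon$-active sets, the error due to the midpoints, the value of the subproblem, the accepted tolerance and the decrease in cost are estimated in turn, each uniformly on a neighborhood. We need none of these estimates. A rejected tolerance supplies a single offending frequency, which is joined to a midpoint by a segment of $\varepsilon$-active frequencies. In the limit the whole segment is active, so it is a point.

The other ingredients are familiar. Arguing from the last rejected trial is standard for Armijo's rule [7]; see [8, Proposition 1.2.1]. The separation of $\varepsilon$-active from inactive constraints in Proposition 1, and the idea that the active intervals must shrink, are in [1]. No result from these sources is used. Statement numbers cited from [1] are those of the 1974 memorandum.

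## 2. Definitions and Assumptions

Let $T$ be the compact disjoint union of $m$ copies of $\Omega$ and $p$ isolated points, with $m+p\ge1$. Put $c(z,t)=\phi^j(z,\omega)$ if $t$ is the point $\omega$ of the $j$th copy, and $c(z,t)=g^j(z)$ if $t$ is the $j$th isolated point. With

$$\psi(z)\triangleq\max_{t\in T}c(z,t),\qquad \psi_0(z)\triangleq\max\{0,\psi(z)\},\qquad F\triangleq\{z\mid\psi(z)\le0\},$$

the problem becomes:

**P1.** $\min\{f^0(z)\mid z\in F\}$.

Adjoin to $T$ one more isolated point $o$, which stands for the cost, and define

$$L(z,t,h)\triangleq\langle\nabla_zc(z,t),h\rangle\quad(t\in T),\qquad L(z,o,h)\triangleq\langle\nabla f^0(z),h\rangle-\psi_0(z),$$

$$I_\varepsilon(z)\triangleq\{o\}\cup\{t\in T\mid c(z,t)\ge\psi_0(z)-\varepsilon\}\qquad(\varepsilon\ge0).$$

In this notation the assumptions of [1] read as follows.

**A1.** $f^0$ and the $g^j$ are continuously differentiable.

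**A2.** The $\phi^j$ are continuously differentiable.

**A3.** $F$ is nonempty and is the closure of its interior.

**A4.** For each $z$, the set $I_0(z)$ is finite.

**A5.** For each $z$ and $\varepsilon>0$, the set $I_\varepsilon(z)$ has finitely many connected components.

**A6.** For each $z$, the vectors $\nabla_zc(z,t)$, $t\in I_0(z)\cap T$, are linearly independent.

We assume A1, A2, A4 and A5 throughout. A3 is never needed, and A6 is used only in Section 4. By A1 and A2, the functions $c$, $\psi$, $\psi_0$ and $L$ are continuous.

Each component of $I_\varepsilon(z)$ is a compact interval, possibly a single point. Let $M_\varepsilon(z)\subset I_\varepsilon(z)$ be the set of their midpoints, and let $S\triangleq\{h\in R^n\mid\|h\|_\infty\le1\}$. A search direction $h_\varepsilon(z)$ is any solution of the linear program

**P2.** $\displaystyle\bar\theta_\varepsilon(z)\triangleq\min_{h\in S}\ \max_{t\in M_\varepsilon(z)}L(z,t,h).$

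The quantity used to test this direction, and the optimality function, are

$$\tilde\theta_\varepsilon(z)\triangleq\max_{t\in I_\varepsilon(z)}L(z,t,h_\varepsilon(z)),\qquad \theta_0(z)\triangleq\min_{h\in S}\ \max_{t\in I_0(z)}L(z,t,h).$$

Clearly $\bar\theta_\varepsilon\le\tilde\theta_\varepsilon$, and the choice $h=0$ shows that $\theta_0\le0$. As in [1], a point $z$ is called *desirable* if $\theta_0(z)=0$.

## 3. The Conceptual Algorithm

We say that a step length $\lambda>0$ is *acceptable* for $(z,h,\varepsilon)$ if

$$f^0(z+\lambda h)\le f^0(z)-\alpha\lambda\varepsilon\ \text{ and }\ \psi(z+\lambda h)\le0,\qquad\text{when } z\in F,\tag{1}$$

$$\psi(z+\lambda h)\le\psi(z)-\alpha\lambda\varepsilon,\qquad\text{when } z\notin F.\tag{2}$$

**Algorithm I** (Polak and Mayne).

*Data:* $z_0\in R^n$; $\alpha,\beta\in(0,1)$; $\varepsilon_0,\varepsilon_1>0$.

*Step 0:* Put $i=0$.

*Step 1:* Put $\varepsilon=\varepsilon_0$.

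*Step 2:* Solve P2 at $z_i$.

*Step 3:* If $\bar\theta_\varepsilon(z_i)\le-2\varepsilon$, pass to Step 5. Otherwise halve $\varepsilon$.

*Step 4:* Stop if $\varepsilon\le\varepsilon_1$ and $\theta_0(z_i)=0$. Otherwise return to Step 2.

*Step 5:* If $\tilde\theta_\varepsilon(z_i)>-\varepsilon$, halve $\varepsilon$ and return to Step 2.

*Step 6:* Put $\bar\varepsilon_i=\varepsilon$ and $h_i=h_\varepsilon(z_i)$. Let $\lambda_i$ be the first of $1,\beta,\beta^2,\dots$ that is acceptable for $(z_i,h_i,\bar\varepsilon_i)$.

*Step 7:* Put $z_{i+1}=z_i+\lambda_ih_i$, increase $i$ by one, and return to Step 1. #

We have corrected a misprinted jump in Step 5 of [1]. The exponent of $\beta$ is non-negative, as specified in the appendix of [1].

Call $\varepsilon$ *rejected* at $z$ if it fails the test in Step 3 or the test in Step 5. Since $\bar\theta_\varepsilon\le\tilde\theta_\varepsilon$, either failure implies

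$$\tilde\theta_\varepsilon(z)>-2\varepsilon.\tag{3}$$

The following two propositions concern arbitrary convergent sequences. Their proofs make up the Appendix.

**Proposition 1.** *Let $z_i\to z^*$, $\varepsilon>0$, $h_i\in S$ and $0<\mu_i\to0$. Suppose that $L(z_i,t,h_i)\le-\varepsilon$ for all $i$ and all $t\in I_\varepsilon(z_i)$. Then $\mu_i$ is acceptable for $(z_i,h_i,\varepsilon)$ for all large $i$.* #

**Proposition 2.** *Let $z_i\to z^*$ and $0<\eta_i\to0$. If $\eta_i$ is rejected at $z_i$ for every $i$, then $z^*$ is desirable.* #

Applied to constant sequences, they show that an iteration begun at a point which is not desirable is completed in finitely many steps.

**Theorem 1** (Theorem 2 of [1]). *Under A1, A2, A4 and A5, every accumulation point of an infinite sequence $\{z_i\}$ generated by Algorithm I is desirable.*

*Proof.* Let $z_i\to z^*$ along an infinite index set $K$.

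By (1), a feasible iterate has only feasible successors. Take $V=f^0$ if some iterate is feasible, and $V=\psi$ otherwise. Then $V(z_{i+1})\le V(z_i)-\alpha\lambda_i\bar\varepsilon_i$ for all large $i$. The sequence $V(z_i)$ is thus eventually decreasing, and it tends to $V(z^*)$ along $K$. Hence it converges, and $\lambda_i\bar\varepsilon_i\to0$.

Suppose that $\bar\varepsilon_i$ takes the same value $\varepsilon$ for infinitely many $i\in K$. Along these indices $\lambda_i\to0$, so eventually $\lambda_i/\beta$ was tried in Step 6 and was not acceptable. Since $h_i$ passed the test in Step 5, this contradicts Proposition 1 with $\mu_i=\lambda_i/\beta$.

Each of the possible values $\varepsilon_02^{-k}$ therefore occurs only finitely often in $K$, and so $\bar\varepsilon_i\to0$ along $K$. Every iteration starts from $\varepsilon_0$, so for large $i\in K$ the tolerance $2\bar\varepsilon_i$ was rejected at $z_i$. By Proposition 2, $z^*$ is desirable. #

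Theorem 3 of [1] asserts, without proof, the same conclusion when Step 7 returns to Step 2, so that $\varepsilon$ is never reset. That assertion is false, even under A1–A6.

**Example.** Let $z=(x,y)$, $m=0$, $p=1$, and

$$f^0(z)=4y-x(1-x)^2,\qquad g^1(z)=-x(1-x)^2-y\,e^{5x(1-x)/2}.$$

Since $\partial g^1/\partial y<0$ everywhere and $F$ is the epigraph of a smooth function, A1–A6 hold. On the lines $x=0$ and $x=1$ we have $f^0=4y$ and $g^1=-y$. If $0<y\le1$ and $\varepsilon\ge y$, the constraint is $\varepsilon$-active there, and P2 has the following data and solution.

| $z$ | $\nabla f^0$ | $\nabla g^1$ | $h_\varepsilon(z)$ | $\bar\theta_\varepsilon=\tilde\theta_\varepsilon$ |
|---|---|---|---|---|
| $(0,y)$ | $(-1,4)$ | $(-1-5y/2,\,-1)$ | $(1,\,-y/2)$ | $-1-2y$ |
| $(1,y)$ | $(0,4)$ | $(5y/2,\,-1)$ | $(-1,\,-y/2)$ | $-2y$ |

To verify this, note that the maximum in P2 is at least $\langle(\nabla f^0+4\nabla g^1)/5,h\rangle$, with equality exactly when its two terms agree. The averaged gradient is $(-1-2y,0)$ in the first row and $(2y,0)$ in the second. This gives both the value and the uniqueness of the solution.

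Run the algorithm without reset from $z_0=(1,1)$, with $\varepsilon_0=1$ and any $\alpha,\beta,\varepsilon_1$. We claim that

$$z_{2k}=(1,4^{-k}),\qquad z_{2k+1}=(0,4^{-k}/2),\qquad\bar\varepsilon_{2k}=\bar\varepsilon_{2k+1}=4^{-k}.$$

Argue by induction, writing $y$ for the second coordinate of the current point.

- At $z_{2k}$ the incoming tolerance is $y$ if $k=0$, and $4y$ otherwise. Step 3 rejects $4y$ and $2y$ and accepts $y$. Step 4 does not stop, since $\theta_0(z_{2k})=-4$.
- At $z_{2k+1}$ the incoming tolerance is $2y$. It is accepted, since $y\le1/2$.
- In both cases the unit step moves to the other line and halves $y$. It retains feasibility and lowers $f^0$ by $2y\ge\varepsilon$, so it is acceptable.

Thus $(0,0)$ is an accumulation point. But $h=(1,0)$ shows that $\theta_0(0,0)\le-1$. #

## 4. The Implementable Algorithm

Algorithm II of [1] works on the set $T_q\subset T$ obtained by replacing each copy of $\Omega$ with its uniform grid of $2^q+1$ points. Let

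$$\psi_{q,0}(z)\triangleq\max\{0,\max_{t\in T_q}c(z,t)\},$$

and define $L_q$ as $L$, with $\psi_{q,0}$ in place of $\psi_0$. Let $M_{q,0}(z)$ consist of $o$ and the midpoints of the maximal runs of consecutive points $t\in T_q$ with $c(z,t)=\psi_{q,0}(z)$. An isolated point of $T$ satisfying this equation is a run by itself.

The algorithm records a point $y_q$ and refines the grid, in its Step 4 or Step 9, only when

$$\min_{h\in S}\ \max_{t\in M_{q,0}(y_q)}L_q(y_q,t,h)\ge-2^{-q}.\tag{4}$$

We need no other property of it.

**Theorem 2** (Theorem 4 of [1]). *Under A1 and A2, every accumulation point $y^*$ of an infinite sequence $\{y_q\}$ satisfying (4) is desirable. If A6 also holds, then $y^*\in F$.*

*Proof.* Pass to a subsequence with $y_q\to y^*$. Since $c(y_q,\cdot)\to c(y^*,\cdot)$ uniformly and the grid spacing tends to zero, $\psi_{q,0}(y_q)\to\psi_0(y^*)$.

Fix $h\in S$. By (4) there are $u_q\in M_{q,0}(y_q)$ with $L_q(y_q,u_q,h)\ge-2^{-q}$, and we may assume that $u_q\to u$. Each $u_q\ne o$ lies within one grid spacing of a point at which $c(y_q,\cdot)=\psi_{q,0}(y_q)$. Hence $u\in I_0(y^*)$ and $L(y^*,u,h)\ge0$. As $h$ was arbitrary, $\theta_0(y^*)=0$.

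Under A6 there is a vector $v$ with $L(y^*,t,v)=-1$ for all $t\in I_0(y^*)\cap T$. If $\psi_0(y^*)>0$, then for small $\tau>0$ we also have $\tau v\in S$ and $L(y^*,o,\tau v)<0$. This would give $\theta_0(y^*)<0$. Hence $y^*\in F$. #

The last paragraph applies to any desirable point. Under A6, the accumulation points in Theorem 1 are therefore feasible as well.

## 5. Conclusion

The convergence of Algorithm I rests on two observations. At a fixed tolerance, short steps are acceptable. Tolerances tending to zero can be rejected only along sequences whose limits are desirable. The reset links the two, because it ensures that a small accepted tolerance was preceded by a rejection at the same point.

The proof uses A4 only to exclude a nondegenerate active interval at the accumulation point. It never uses the central position of the midpoints, so Theorem 1 remains true when any one point is chosen from each component of $I_\varepsilon(z)$.

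## Appendix

*Proof of Proposition 1.* Write $z_i'=z_i+\mu_ih_i$. All the points $z_i$ and $z_i'$ lie in one closed ball $B$. The gradients $\nabla f^0$ and $\nabla_zc$ are bounded and uniformly continuous on $B$ and $B\times T$, respectively. The mean value theorem and the hypothesis on $h_i$ therefore give, uniformly in $t\in T$,

$$\begin{aligned}
c(z_i',t)&\le\psi_0(z_i)-\mu_i\varepsilon+o(\mu_i)&&\text{if }t\in I_\varepsilon(z_i),\\
c(z_i',t)&\le\psi_0(z_i)-\varepsilon+O(\mu_i)&&\text{if }t\notin I_\varepsilon(z_i),\\
f^0(z_i')&\le f^0(z_i)-\mu_i\varepsilon+o(\mu_i)&&\text{if }z_i\in F.
\end{aligned}$$

Since $\alpha<1$ and $\mu_i\to0$, the first two lines yield $\psi(z_i')\le\psi_0(z_i)-\alpha\mu_i\varepsilon$ for large $i$. If $z_i\notin F$, this is (2). If $z_i\in F$, then $\psi_0(z_i)=0$, and with the third line it gives (1). #

*Proof of Proposition 2.* Fix $h\in S$, and let $d_i=h_{\eta_i}(z_i)$. By (3) there is a $t_i\in I_{\eta_i}(z_i)$ with

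$$L(z_i,t_i,d_i)>-2\eta_i.\tag{5}$$

Let $s_i\in M_{\eta_i}(z_i)$ be the midpoint of the component containing $t_i$. Since $d_i$ solves P2, there is a $u_i\in M_{\eta_i}(z_i)$ with

$$L(z_i,s_i,d_i)\le\bar\theta_{\eta_i}(z_i)\le L(z_i,u_i,h).\tag{6}$$

By compactness we may assume that $(t_i,s_i,u_i,d_i)\to(t,s,u,d)$.

By continuity of $c$ and $\psi_0$, any limit of points of $I_{\eta_i}(z_i)$ belongs to $I_0(z^*)$. This applies to $u$. It also applies to every point of the segment from $s$ to $t$, because the segment from $s_i$ to $t_i$ lies in $I_{\eta_i}(z_i)$. Since $I_0(z^*)$ is finite, $s=t$. Taking limits in (5) and (6), we obtain

$$0\le L(z^*,t,d)=L(z^*,s,d)\le L(z^*,u,h),\qquad u\in I_0(z^*).$$

As $h\in S$ was arbitrary, $\theta_0(z^*)\ge0$. Hence $\theta_0(z^*)=0$. #
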